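\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert_{TV}}
\newcommand{\K}{\mathcal{K}_{mM}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short convergence proof for the micro-macro Markov chain Monte Carlo method with direct reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence results of Vandecasteele and Samaey for the micro-macro Markov chain Monte Carlo method (mM-MCMC). For exact reconstruction, they bound the total variation error of the microscopic chain by that of the macroscopic chain plus a geometric remainder, under a compactness and a boundedness assumption. We show that the two errors are equal, at every step and from every initial state, without either assumption. The proof uses a single test function and needs no formula for the iterated transition kernel. The simplification comes from the fact that the initial state can only survive on its own level set, to which the target gives no mass. We also prove reversibility, irreducibility and aperiodicity for general reconstruction, under weaker assumptions than the original ones.
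\end{abstract}

\noindent\textit{Keywords and phrases:} Markov chain Monte Carlo, reaction coordinates, coarse-graining, one-block sampler, total variation distance

\section{Introduction}

A molecular system with state $x\in\R^d$, potential energy $V$ and inverse temperature $\beta$ is described at equilibrium by the Gibbs measure
\[
d\mu(x)=Z_V^{-1}\exp(-\beta V(x))\,dx .
\]
When fast and slow degrees of freedom coexist, samplers based on small moves explore this measure slowly. The micro-macro Markov chain Monte Carlo method (mM-MCMC) of Vandecasteele and Samaey~\cite{VS} therefore first moves a slow reaction coordinate $z=\xi(x)$. It reconstructs a full state only if this move is accepted.

The analysis in~\cite{VS} consists of two theorems. The first states that the mM-MCMC kernel $\K$ is reversible with respect to $\mu$, irreducible and aperiodic. The second, which carries most of the technical work, compares $\K$ with the macroscopic kernel $\D$ and its target $\mu_0$. It assumes that reconstruction is exact, that the reconstruction density is uniformly bounded and that $\xi$ has compact image. It then provides constants $\eta>0$ and $0<\kappa<1$ such that
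\begin{equation}\label{eq:old}
\norm{\K^n(\cdot|x)-\mu}\le\norm{\D^n(\cdot|\xi(x))-\mu_0}+\eta\,\kappa^n
\qquad\text{for all } x \text{ and } n.
\end{equation}
The original proof derives a formula for $\K^n$ by an induction on products of signed kernels, given in an appendix. It then estimates a main term and a remainder, and uses compactness to bound the rejection probability in the remainder.

In this manuscript, we prove that~\eqref{eq:old} holds as an equality without remainder, and this turns out to be easier. The total variation distance is the largest amount of mass that the chain \emph{lacks} on a set, compared with $\mu$. A lower bound on $\K^n$ is thus enough, and we may discard all trajectories that end on the initial level set, which is $\mu$-null. Every other trajectory ends in an exactly reconstructed sample. The induction, the remainder and the compactness argument all disappear.

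The closest earlier work concerns samplers that redraw the conditional component at \emph{every} step. For these, equality of the joint and marginal errors is known. Vats, Acosta, Huber and Jones~\cite[eq.~(11)]{Vats} deduce it from the theory of de-initializing processes of Roberts and Rosenthal~\cite{RR01}, and Chowdhary, Milinanni, Chung and Newman~\cite[Section~3.2]{Marco} prove it by induction. From these works we borrow the idea of running the marginal chain first and conditioning on it. The equality for those samplers does not cover mM-MCMC, which keeps its entire state after a rejection. With exact reconstruction, mM-MCMC is instead a one-block sampler~\cite{RH}, and conditioning on the current reaction coordinate value does not erase the initial state. Coupling the two kinds of sampler leaves a remainder as in~\eqref{eq:old}. Our contribution is the one-sided argument that avoids it, which we have not found in the literature.

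We also prove the first theorem of~\cite{VS}, whose original proof follows the lattice case in~\cite{KKPV}. Here we claim no new idea. The symmetry we use is that of delayed acceptance~\cite{CF,BGLR}, and deducing irreducibility and aperiodicity from a positive transition density is standard~\cite{MT,RR04}. This route is shorter than the original one and removes a hypothesis on the macroscopic proposals.

Sections~\ref{sec:rc} and~\ref{sec:method} recall the setting and the algorithm. Both proofs are in Section~\ref{sec:conv}. Section~\ref{sec:ill} illustrates the role of the hypotheses on two examples, and Section~\ref{sec:concl} concludes.

\section{Reaction coordinates and reconstruction}\label{sec:rc}

Let $\xi:\R^d\to\R^m$ be a reaction coordinate with image $H$ and level sets $\Sigma(z)=\xi^{-1}(z)$. As in~\cite{VS}, we work throughout with a reaction coordinate for which the co-area formula
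\begin{equation}\label{eq:coarea}
\int_{\R^d}f(x)\,dx=\int_H\int_{\Sigma(z)}f(x)\,\delta_{\xi(x)-z}(dx)\,dz,\qquad f\ge0,
\end{equation}
holds. Here $\delta_{\xi(x)-z}(dx)$ is the surface measure on $\Sigma(z)$, weighted by $\det(\nabla\xi^T\nabla\xi)^{-1/2}$. Densities on $\Sigma(z)$ refer to this measure. We use one symbol for a distribution and its density, and all sets and functions are measurable.

The marginal distribution of the reaction coordinate and the exact reconstruction distribution on $\Sigma(z)$ have densities
\[
\mu_0(z)=\int_{\Sigma(z)}\mu(x)\,\delta_{\xi(x)-z}(dx),
\qquad
\nu(x|z)=\frac{\mu(x)}{\mu_0(z)} .
\]
Taking $f=\mathbf 1_A\,\mu$ in~\eqref{eq:coarea} gives
\begin{equation}\label{eq:mix}
\mu(A)=\int_H\nu(A|z)\,\mu_0(z)\,dz .
\end{equation}

\section{Micro-macro Markov chain Monte Carlo method}\label{sec:method}

The method requires a probability density $\bar\mu_0$ on $H$, proposal densities $q_0(\cdot|z)$ on $H$, and reconstruction densities $\bar\nu(\cdot|z)$ on $\Sigma(z)$. Define the weight
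\[
w(x)=\frac{\mu(x)}{\bar\mu_0(\xi(x))\,\bar\nu(x|\xi(x))}.
\]
One step of \cite[Algorithm~1]{VS}, from a state $x$, is the following.
\begin{enumerate}
\item[(i)] \textbf{Restriction.} Set $z=\xi(x)$.
\item[(ii)] \textbf{Macroscopic proposal.} Draw $z'\sim q_0(\cdot|z)$ and accept it with probability
\[
\alpha_{CG}(z'|z)=\min\left\{1,\frac{\bar\mu_0(z')\,q_0(z|z')}{\bar\mu_0(z)\,q_0(z'|z)}\right\}.
\]
After a rejection, the step ends at $x$.
\item[(iii)] \textbf{Reconstruction.} Draw $x'\sim\bar\nu(\cdot|z')$. Move to $x'$ with probability
\[
\alpha_F(x'|x)=\min\{1,\,w(x')/w(x)\},
\]
and otherwise stay at $x$.
\end{enumerate}
We write $\{x_n\}$ for the resulting chain and $\K$ for its kernel. Step (ii) on its own defines a Metropolis--Hastings kernel $\D$ on $H$.

Reconstruction is called \emph{exact} if $w\equiv1$. In that case $\alpha_F\equiv1$, and integrating $\mu(x)=\bar\mu_0(z)\bar\nu(x|z)$ over $\Sigma(z)$ shows that $\bar\mu_0=\mu_0$ and $\bar\nu=\nu$.

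\section{Convergence and rate of convergence of mM-MCMC}\label{sec:conv}

We treat general reconstruction in Section~\ref{subsec:conv} and the rate for exact reconstruction in Section~\ref{subsec:rate}. The two proofs are independent.

\subsection{Convergence of mM-MCMC}\label{subsec:conv}

Write $z=\xi(x)$ and $z'=\xi(x')$. By~\eqref{eq:coarea}, the sample drawn in step (iii) has sub-probability density
\[
q(x'|x)=\bar\nu(x'|z')\,\alpha_{CG}(z'|z)\,q_0(z'|z)
\]
on $\R^d$. If $r(x)$ denotes the probability of a rejection at either level, then
\begin{equation}\label{eq:kernel}
\K(B|x)=\int_B\alpha_F(x'|x)\,q(x'|x)\,dx'+r(x)\,\mathbf 1_B(x).
\end{equation}

\begin{theorem}\label{thm:conv}
Suppose that $q(x'|x)>0$ for all $x,x'\in\R^d$. Then
\begin{itemize}
\item[(i)] $\K$ is in detailed balance with $\mu$;
\item[(ii)] $\mu$ is stationary for $\K$;
\item[(iii)] $\K$ is $\mu$-irreducible;
\item[(iv)] $\K$ is aperiodic.
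\end{itemize}
\end{theorem}

We use the standard definitions~\cite{RR04}. Irreducibility means that each set of positive $\mu$-measure can be reached from each state. Aperiodicity means that there are no disjoint sets $B_1,\dots,B_k$, with $k\ge2$ and $\mu(B_1)>0$, such that $\K(B_{i+1}|x)=1$ for all $i$ and all $x\in B_i$, where $B_{k+1}=B_1$.

The statement contains \cite[Theorem~1]{VS}, which also requires that $\bar\mu_0$ has full support and that $q_0$ is not the exact transition distribution of the effective dynamics. Note that $q>0$ makes $\bar\nu$ and $q_0$ positive. It also makes $\bar\mu_0$ positive, because a move from $\{\bar\mu_0>0\}$ to $\{\bar\mu_0=0\}$ would have $\alpha_{CG}=0$.

\begin{proof}[\textbf{Proof}]
Substituting $\mu(x)=w(x)\,\bar\nu(x|z)\,\bar\mu_0(z)$ gives
\begin{multline*}
\mu(x)\,\alpha_F(x'|x)\,q(x'|x)\\
=\min\{w(x),w(x')\}\;\bar\nu(x|z)\,\bar\nu(x'|z')\;
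\min\{\bar\mu_0(z)q_0(z'|z),\,\bar\mu_0(z')q_0(z|z')\},
\end{multline*}
which is symmetric in $x,x'$ and positive.

The rejection term in~\eqref{eq:kernel} contributes $\int_{A\cap B}r\,d\mu$ to $\int_A\K(B|x)\,d\mu(x)$. The latter integral is therefore symmetric in $A$ and $B$. This is (i), and $A=\R^d$ gives (ii).

By positivity, $\K(B|x)>0$ for every $x$ whenever $\mu(B)>0$. This gives (iii). It also gives (iv), since a cycle would have $\K(B_1|x)=0$ for $x\in B_1$.
\end{proof}

\subsection{Rate of convergence for exact reconstruction}\label{subsec:rate}

The total variation distance between probability measures $P$ and $Q$ is
\[
\norm{P-Q}=\sup_A\,\bigl(P(A)-Q(A)\bigr).
\]
No absolute value is needed, because passing to the complement of $A$ changes the sign. Writing $g=\int_0^1\mathbf 1_{\{g>t\}}\,dt$ shows that $\int g\,dP-\int g\,dQ\le\norm{P-Q}$ whenever $0\le g\le1$.

\begin{theorem}\label{thm:rate}
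If reconstruction is exact, then for all $x\in\R^d$ and all $n\ge0$,
\[
\norm{\K^n(\cdot|x)-\mu}=\norm{\D^n(\cdot|\xi(x))-\mu_0}.
\]
\end{theorem}

In particular,~\eqref{eq:old} holds for every $\eta>0$ and every $\kappa\in(0,1)$, so the statement contains \cite[Theorem~2]{VS}.

\begin{proof}[\textbf{Proof}]
Start the chain at $x_0=x$ and put $z_k=\xi(x_k)$. Since step (iii) always accepts and lands on $\Sigma(z')$, step (ii) alone determines $z_{k+1}$ from $z_k$. We may therefore run $n$ steps of $\D$ first, and draw the reconstructions afterwards. If $z_n\ne z_0$, then some proposal was accepted, the last accepted one was $z_n$, and $x_n$ is its reconstruction. Conditionally on any such macroscopic run, $x_n$ thus has distribution $\nu(\cdot|z_n)$.

Given $A\subset\R^d$, let $g(z)=\nu(A|z)\,\mathbf 1_{\{z\ne z_0\}}$. We have just shown that
\[
\K^n(A|x)\ \ge\ \mathbb P(x_n\in A,\ z_n\neq z_0)=\mathbb E[g(z_n)].
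\]
The single point $z_0$ does not affect the integral~\eqref{eq:mix}, so $\mu(A)=\int g\,d\mu_0$. Hence
\[
\mu(A)-\K^n(A|x)\ \le\ \int_H g\,d\mu_0-\mathbb E[g(z_n)]\ \le\ \norm{\D^n(\cdot|z_0)-\mu_0}.
\]
The supremum over $A$ gives one inequality. The other follows by restricting the supremum to sets $A=\xi^{-1}(B)$, for which $\mu(A)-\K^n(A|x)=\mu_0(B)-\D^n(B|z_0)$.
\end{proof}

As a consequence, every total variation bound from a fixed initial state passes between $\D$ and $\K$, in both directions and with the same constants. This covers uniform, geometric and polynomial ergodicity.

\begin{remark}
The proof also explains the remainder in~\eqref{eq:old}. Let $\mathcal C(z_0)$ be the macroscopic rejection probability at $z_0$. Conditioning on at least one acceptance gives $\K^n(A|x)\ge\mathbb E[\nu(A|z_n)]-\mathcal C(z_0)^n$. The test function $g=\nu(A|\cdot)$ then yields~\eqref{eq:old} with $\mathcal C(z_0)^n$ in place of $\eta\kappa^n$. This weaker bound remains valid for discrete coarse variables, where $\mu_0$ has atoms. In the setting of~\cite{VS}, $\mu_0$ has a density, and setting $g(z_0)=0$ removes the remainder.
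\end{remark}

\section{Illustrations}\label{sec:ill}

The two examples below are not used in the proofs. In both, $\beta=1$, $\mu$ is the standard Gaussian distribution of $x=(u,v)\in\R^2$, and $\xi(x)=u$.

\subsection{A chain that never rejects}

In~\cite{VS}, aperiodicity is derived from the existence of a state with $\K(\{x\}|x)>0$. Such a state need not exist. Take exact reconstruction and $q_0(\cdot|z)=\mathcal N(-z/2,\,3/4)$. The effective dynamics is $dZ_t=-Z_t\,dt+\sqrt2\,dW_t$, whose transitions have mean $e^{-t}z$. They differ from $q_0$, so all hypotheses of \cite[Theorem~1]{VS} hold. However, $\mu_0(z)q_0(z'|z)$ is the centred Gaussian density with unit variances and correlation $-1/2$, which is symmetric. Thus $\alpha_{CG}\equiv\alpha_F\equiv1$, and $\K(\{x\}|x)=0$ for every $x$. The positivity argument of Section~\ref{subsec:conv} covers this case as well.

\subsection{Inexact reconstruction}

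Exactness cannot simply be omitted from Theorem~\ref{thm:rate}, even if a remainder is allowed. Take $q_0(\cdot|z)=\bar\mu_0=\mu_0$, so that $\D^n(\cdot|z)=\mu_0$ for $n\ge1$, and reconstruct $v$ from $\mathcal N(0,1/2)$. Then $q(x'|x)=\mu(x')/w(x')$, with the unbounded weight $w(x)=e^{v^2/2}/\sqrt2$. This is an independence sampler, and we argue as in~\cite{MT}. The probability of leaving $x$ in one step is at most
\[
\int_{\R^2}\frac{w(x')}{w(x)}\,q(x'|x)\,dx'=\frac1{w(x)} .
\]
Testing with the set $\{x\}$ gives $\norm{\K^n(\cdot|x)-\mu}\ge(1-1/w(x))^n$ whenever $w(x)\ge1$. The supremum over $x$ equals $1$ for each $n$, so~\eqref{eq:old} fails for every $\eta>0$ and $\kappa\in(0,1)$.

\section{Conclusion and outlook}\label{sec:concl}

We proved both convergence theorems of~\cite{VS} directly from the algorithm, under weaker assumptions. With exact reconstruction, the microscopic and macroscopic chains are equally far from equilibrium in total variation, from every fixed initial state. Vandecasteele and Samaey left open whether their bound extends to non-compact $H$ or to inexact reconstruction. Theorem~\ref{thm:rate} gives the first extension, and Section~\ref{sec:ill} shows that the second needs further assumptions. A natural next step is a sharp comparison of the two errors in terms of the oscillation of the weight $w$.

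\end{document}
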